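\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\red}{\mathfrak{R}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\go}[1]{\xrightarrow{#1}}

\title{Determinacy of a Single Path Query by Unions of at Most\\ Three Paths Is Undecidable over One Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Francis showed that, over a one-letter alphabet, one can decide whether a set of unions of path queries determines a path query, provided that the query is long enough compared with the views. Short queries were left open. We prove that the full problem is undecidable, over finite as well as unrestricted structures, even when each view is a union of at most three paths. This strengthens a theorem of Głuch, Marcinkowski and Ostropolski-Nalewaja, which uses many labels and a union as the query. We also answer a question of these authors: for general Regular Path Queries (many labels, stars allowed), unrestricted determinacy is $\Pi^1_1$-complete.
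\end{abstract}

\section{Introduction}

\paragraph*{Query determinacy problem (QDP).}
The owner of a database publishes the answers to some queries, called views. A user wants the answer to one more query. If the published answers always settle it, then the views \emph{determine} this query. That is good news if the views are a cache, and bad news if the query was meant to be a secret.

\medskip
\noindent\fbox{\parbox{0.98\linewidth}{
Given: a finite set $\Q$ of queries (the views) and a query $Q_0$.

Decide: does $Q_0$ return the same answer on any two structures on which each view returns the same answer?}}
\medskip

\noindent
If it does, $\Q$ \emph{determines} $Q_0$. If it does for all pairs of finite structures, $\Q$ \emph{finitely determines} $Q_0$.

\subsection{The context}

\paragraph*{QDP for conjunctive queries and their unions.}
The problem is undecidable for unions of conjunctive queries \cite{NSV10} and for conjunctive queries \cite{GM15,GM16}. The main positive result for binary queries is due to Afrati \cite{A11}: it is decidable when $Q_0$ and all the views are path queries, each asking for the ends of the paths that spell one given word.

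\paragraph*{QDP for Regular Path Queries.}
A Regular Path Query (RPQ) has a regular language in place of the word. Decidability of QDP for RPQs was asked about in \cite{CGLV02} and refuted by Głuch, Marcinkowski and Ostropolski-Nalewaja \cite{GMO18}. They left open the exact complexity of the unrestricted version, and suspected it to be harder than co-r.e. In \cite{GMO19} they proved that finite languages already suffice for undecidability.

\paragraph*{QDP over one label.}
Between \cite{A11} and \cite{GMO19} lies the problem studied by Francis \cite{F17}. The database is a directed graph without labels. The query asks for the pairs joined by a path of length exactly $n$. Each view asks for the pairs joined by a path whose length is in a given set. Francis decided determinacy for all $n$ above an explicit bound depending on the views, and gave first order rewritings in that range. Both \cite{GMO18} and \cite{GMO19} point to this very restricted case as one that resisted a complete analysis. To our knowledge it has remained open.

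\subsection{Our contribution}

We show that no complete analysis is possible. Call an instance of QDP \emph{elementary} if there is one label, $Q_0$ is a single path query, and each view is a union of at most three path queries.

\begin{theorem}\label{main}
The elementary instances in which $\Q$ determines $Q_0$ are recursively inseparable from the elementary instances in which $\Q$ does not finitely determine $Q_0$. In particular, both versions of QDP are undecidable for elementary instances.
\end{theorem}

The theorem implies the undecidability theorems of \cite{GMO18} and \cite{GMO19}. Its finite version can be stated without databases. Given a number $n$ and finitely many one-variable polynomials $p_i$, each a sum of at most three powers, it is undecidable whether all square Boolean matrices $A,B$ of equal size with $p_i(A)=p_i(B)$ for all $i$ satisfy $A^n=B^n$.

\begin{corollary}
Determinacy and finite determinacy differ on some elementary instance. It is undecidable whether the query of an elementary instance has a first order rewriting in terms of the views, over finite graphs or over all graphs.
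\end{corollary}
\begin{proof}
The queries are first order, so determinacy is r.e.\ and finite determinacy is co-r.e. If they coincided they would be decidable. Determinacy implies that a first order rewriting exists, by Craig interpolation \cite{NSV10}, and a rewriting implies finite determinacy. So rewritability separates the two sets of Theorem~\ref{main}.
\end{proof}

A much shorter argument settles the complexity question of \cite{GMO18}.

\begin{theorem}\label{stars}
For general RPQs, over arbitrary finite alphabets, unrestricted determinacy is $\Pi^1_1$-complete.
\end{theorem}

\noindent\textbf{Remark.}
The number of views in Theorem~\ref{main} is not bounded, and we do not know what happens with two paths per view. Queries return endpoints, and paths may repeat vertices. Our graphs have cycles, so we claim nothing about simple path semantics. See \cite{F26} for decidable variants in which queries return whole paths.

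\paragraph*{Organization of the paper.}
Section~\ref{relation} explains the new ideas. Sections~\ref{prelim} and \ref{redgreen} set up the tools. Sections~\ref{source} and \ref{reduction} present the source problem and the reduction, whose correctness is proved in Sections~\ref{guide}--\ref{answered}. Theorem~\ref{stars} is proved in Section~\ref{sec-stars}.

\section{How this paper relates to \cite{GMO19}}\label{relation}

Two ideas are borrowed. One is to draw the two databases as a single red-green structure, which goes back to \cite{GM15}. The other is the key idea of \cite{GMO19}: a query of bounded length can control an unbounded structure if each new vertex is forced to acquire short connections to both ends of the query path. The rest of that construction relies on labels and on unions in $Q_0$, and we have to replace it.

First, in \cite{GMO19} the query lists all the forbidden patterns, while our query forbids one length. We force many paths of different lengths from the beginning of the query path to one vertex $s$. Seen from $s$, many lengths are then forbidden.

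Second, with one label a letter has to be coded by a length. A view then applies at every offset, also in the middle of a code, and most of these applications are nonsense. So we put into the view one very large length, its \emph{escape}. A nonsense application is satisfied by a path of the escape length. At the intended places the escape is unavailable, because it would complete a path of length exactly $n$. Thus a view with three lengths acts as a rewriting rule with a guard.

Third, the escape paths create further applications of the views, and we need a finite counterexample. Here we use the view ``length exactly 2''. It lets us describe the two databases by a single graph with signed edges. A path through an edge that carries both signs needs no further attention, so one round of escapes is enough.

\section{Preliminaries and notations}\label{prelim}

Until Section~\ref{sec-stars} a database is a directed graph. A \emph{query} is a finite set $V$ of positive integers. Its answer $V(\D)$ is the set of pairs $(u,v)$ such that $\D$ has a path from $u$ to $v$ whose length is in $V$. So in an elementary instance $Q_0=\{n\}$ and each view has at most three elements. Two paths are \emph{parallel} if they have the same first vertex and the same last vertex. Two disjoint sets are \emph{recursively inseparable} if no decidable set contains one and is disjoint from the other.

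\section{Red-green structures and signed graphs}\label{redgreen}

\subsection{Counterexamples}

A \emph{red-green structure} is a set of vertices with a green edge relation $G$ and a red edge relation $R$. We write $R^iG^j(u,v)$ if some path from $u$ to $v$ consists of $i$ red edges followed by $j$ green ones, and similarly for other words.

A \emph{counterexample} for $(\Q,\{n\})$ is a red-green structure with vertices $a,b$ such that each view has the same answer on $G$ and on $R$, and $G^n(a,b)$ holds while $R^n(a,b)$ does not. By superimposing two databases we see that $\Q$ fails to (finitely) determine $\{n\}$ if and only if there is a (finite) counterexample.

\subsection{Signed graphs}

A \emph{signed graph} is a directed multigraph whose edges have signs $\pm1$. The sign of a path is the product of the signs of its edges. A \emph{gray edge} is a pair of parallel edges of opposite signs.

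Let $V$ be a view and $P$ a path whose length is odd and belongs to $V$. We call $P$ \emph{answered} for $V$ if some path parallel to $P$, with length in $V$, either uses a gray edge, or has odd length and the sign opposite to that of $P$. A path that uses a gray edge is its own answer.

\begin{lemma}\label{cover}
Let $n$ be odd. Suppose that a finite signed graph with vertices $a,b$ satisfies:
\begin{enumerate}
\item[(S1)] there is a path of length $n$ from $a$ to $b$, and all such paths are positive;
\item[(S2)] for each $V\in\Q$, each path whose length is odd and in $V$ is answered for $V$.
\end{enumerate}
Then $\Q$ does not finitely determine $\{n\}$.
\end{lemma}
\begin{proof}
We use the standard double cover of a signed graph (see \cite{Z82}). Its vertices are the pairs $(u,\epsilon)$ with $\epsilon=\pm1$. An edge from $u$ to $v$ of sign $\eta$ gives green edges $(u,\epsilon)\to(v,\eta\epsilon)$ and red edges $(u,\epsilon)\to(v,-\eta\epsilon)$. A path $P$ from $u$ to $v$, of length $j$ and sign $\eta$, has two monochromatic lifts starting at $(u,\epsilon)$. The green one ends at $(v,\eta\epsilon)$ and the red one at $(v,(-1)^j\eta\epsilon)$. Every monochromatic path is such a lift.

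Let $j\in V$. If $j$ is even, the two lifts are parallel. If $j$ is odd, take an answer $P'$. If $P'$ uses a gray edge, it is available with both signs, so $(u,\epsilon)$ is joined to both copies of $v$ in both colors. Otherwise the red lift of $P'$ is parallel to the green lift of $P$, and vice versa. So $V$ has the same answer in both colors. By (S1), there is a green path of length $n$ from $(a,1)$ to $(b,1)$ and no red one.
\end{proof}

\section{Source of undecidability}\label{source}

\begin{definition}
A \emph{two-stack system} $\M$ has a finite set of states, including $\qin$ and $\qacc$, two disjoint finite alphabets $\Gamma_1,\Gamma_2$, and a set of \emph{moves} $(p,\ell,q)$, where $p,q$ are states and $\ell\in\Gamma_1\cup\Gamma_2$. A \emph{configuration} is a triple $(\alpha,p,\beta)$ with $\alpha\in\Gamma_1^*$, $\beta\in\Gamma_2^*$ and $p$ a state.

The move $(p,\ell,q)$ \emph{links} $(\alpha,p,\beta)$ with $(\alpha\ell,q,\beta)$ if $\ell\in\Gamma_1$, and with $(\alpha,q,\beta\ell)$ if $\ell\in\Gamma_2$. Links are undirected. By $\Conf$ we denote the connected component of the \emph{initial} configuration $(\varepsilon,\qin,\varepsilon)$.
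\end{definition}

Let $\mathcal A$ be the set of systems for which $\qacc$ occurs in $\Conf$. Let $\mathcal B$ be the set of systems for which $\Conf$ is finite, $\qacc$ does not occur in $\Conf$, and the only configuration in $\Conf$ with state $\qin$ is the initial one.

\begin{lemma}\label{insep}
$\mathcal A$ and $\mathcal B$ are recursively inseparable.
\end{lemma}
\begin{proof}
The Turing machines that accept the empty input are recursively inseparable from those that halt and reject it \cite{R87}. Simulate a given machine, as usual, by a deterministic machine with two stacks. In each non-halting state it either pushes a fixed letter, or pops a fixed stack and chooses the next state by the letter it finds. It starts in $\qin$ by pushing a bottom marker on each stack. Each pop is immediately followed by a push, and a popped marker is put back at once. It accepts by halting in $\qacc$.

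Pushing $\ell$ on the way from $p$ to $q$, or popping $\ell$ on the way from $q$ to $p$, gives the move $(p,\ell,q)$. The links are then the steps of the machine, with direction forgotten. If the machine accepts, the system is in $\mathcal A$.

Suppose it rejects, halting in a configuration $F$. As in Post's argument \cite{P47}, determinism implies that $\Conf$ consists of the configurations whose run ends in $F$. None of them has the halting state $\qacc$. The total height of the stacks never falls by more than one along a run, so $\Conf$ is finite. Finally, the run from $(\alpha,\qin,\beta)$ ends in $F$ with $\alpha,\beta$ added under the markers, and this is $F$ only if $\alpha=\beta=\varepsilon$. So the system is in $\mathcal B$.
\end{proof}

In the next section we define a computable function $\red$ from two-stack systems to elementary instances. Theorem~\ref{main} follows from Lemma~\ref{insep} and:

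\begin{lemma}\label{mainlemma}
Let $\red(\M)=(\Q,\{n\})$.
\begin{enumerate}[(i)]
\item If $\M\in\mathcal A$ then $\Q$ determines $\{n\}$.
\item If $\M\in\mathcal B$ then $\Q$ does not finitely determine $\{n\}$.
\end{enumerate}
\end{lemma}

\section{The function $\red$}\label{reduction}

\paragraph*{Symbols.}
Take new symbols $x,d,m$. The \emph{letters of sort 1} are $d$ and the elements of $\Gamma_1$. The \emph{letters of sort 2} are the elements of $\Gamma_2$. We use three kinds of symbols:
\begin{itemize}
\item \emph{plain}: $x$, $m$, the letters and the states;
\item \emph{gray}: $\omega,\kappa,\mu_1,\mu_2$, and $\kappa_\ell,\nu_\ell$ for each letter $\ell$;
\item \emph{twisted}: $\lambda$, and a private symbol $\theta_\rho$ for each two-way rule $\rho$ below.
\end{itemize}
A \emph{sum} is a finite multiset of symbols, written additively. It is \emph{plain} if all its terms are plain. A \emph{twisted sum} consists of one twisted symbol and at most five plain ones. Put $\gamma=2x+2d+m$.

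\paragraph*{Rules.}
The \emph{push pairs} are $(d,\,m+d)$ and the pairs $(\ell,q)$ for all moves $(p,\ell,q)$. A rule is \emph{one-way} ($\Rightarrow$) or \emph{two-way} ($\Leftrightarrow$), and has a sum called its \emph{guard}.

\begin{center}
\begin{tabular}{llll}
 & rule & guard & one for each\\ \hline
(R1) & $x+2d+m\Rightarrow x+\kappa$ & $x$ & \\
(R2) & $x\Rightarrow\mu_2$ & $x+\kappa$ & \\
(R3) & $x+\ell\Rightarrow x+\kappa_\ell$ & $w+\mu_{3-j}$ & push pair $(\ell,w)$, with $\ell$ of sort $j$\\
(R4) & $w+x\Rightarrow\nu_\ell$ & $x+\kappa_\ell$ & push pair $(\ell,w)$\\
(R5) & $x+\ell\Rightarrow\mu_j$ & $\nu_\ell$ & letter $\ell$, of sort $j$\\
(R6) & $x+\ell\Leftrightarrow x$ & $\nu_\ell$ & letter $\ell$\\
(R7) & $\qin\Leftrightarrow m+d$ & $\mu_1+\mu_2$ & \\
(R8) & $p\Leftrightarrow\ell+q$ & $\mu_1+\mu_2$ & move $(p,\ell,q)$\\
(R9) & $\qacc\Rightarrow\bot$ & $\mu_1+\mu_2$ &
\end{tabular}
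\end{center}

Rules (R7)--(R9) run the system. Rules (R3)--(R6) give each new stack cell its short connections, and (R1)--(R2) do so for the very first cell.

\paragraph*{Weights.}
List the symbols as $z_1,\dots,z_r$ and let $B=100^{r+1}$. The \emph{weight} $|z_t|$ is $9(B+100^t)$, increased by $9$ if $z_t$ is gray and by $18B$ if $z_t=x$. Weights extend additively to sums. Put
\[ N=9000B+1,\qquad n=N+4 .\]
We will only use the following properties.
\begin{enumerate}
\item[(W1)] All weights are multiples of $9$, and a symbol has odd weight exactly when it is gray. The number $N$ is odd and not a multiple of $9$.
\item[(W2)] $|w|<|x|$ for each push pair $(\ell,w)$.
\item[(W3)] If a sum $k$ has at most nine terms, then $|k|<N/10$ and no other sum has weight $|k|$.
\end{enumerate}
For (W3), each symbol weighs between $9B$ and $36B$. So a sum of weight $|k|$ has at most $36$ terms, and its multiplicities can be read off the base $100$ digits of $|k|/9$.

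\paragraph*{Views.}
Let $e_0=N+1-2|\omega|$, an even number, and let
\[ T=\{\,|\omega|,\ 2|\omega|\,\}\cup\{\,N-|L| : L\text{ is a twisted sum}\,\}.\]
For a rule with guard $c$ let $e=N-1-|c|-h|\omega|$, where $h\in\{1,2\}$ is chosen to make $e$ even. The set $\Q$ consists of:
\begin{enumerate}
\item[(V1)] $\{2\}$;
\item[(V2)] $\{\tau,\ N\}$ for each $\tau\in T$;
\item[(V3)] $\{1,\ |\lambda|+1,\ e_0\}$ and $\{|\lambda|+1,\ |\gamma|+1,\ e_0\}$;
\item[(V4)] $\{|k|-1,\ |k'|-1,\ e\}$ for each one-way rule $k\Rightarrow k'$, with the middle element omitted if $k'=\bot$;
\item[(V5)] $\{|k|-1,\ |\theta_\rho|-1,\ e\}$ and $\{|\theta_\rho|-1,\ |k'|-1,\ e\}$ for each two-way rule $\rho\colon k\Leftrightarrow k'$.
\end{enumerate}
In (V2)--(V5) the element listed last is the \emph{escape} of the view. By (W3) each escape exceeds $n/2$. In (V3)--(V5) the elements other than the escape are odd, except for $|k'|-1$ in (V4), which is even. We set $\red(\M)=(\Q,\{n\})$.

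\section{Structure of the proof of Lemma~\ref{mainlemma}}\label{guide}

For claim (i) we take an arbitrary counterexample, finite or not, and keep it fixed in Sections~\ref{principles}--\ref{stage2}. We find two vertices $s,f$ in it and prove three principles about the paths between them. The third says that the rules are obeyed. In Stage I we find the initial configuration between $s$ and $f$. In Stage II we find all of $\Conf$, and see that $\qacc$ cannot occur there.

For claim (ii) we turn $\Conf$ into a labelled graph $\K$ (Section~\ref{secK}). We then replace the labels by lengths and add escapes (Section~\ref{secH}). The resulting signed graph satisfies the assumptions of Lemma~\ref{cover} (Sections~\ref{secH} and \ref{answered}).

\section{Principles}\label{principles}

By (V1), a monochromatic path of even length has a parallel path of the same length in the other color. We use this without further mention.

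Fix a green path of length $n$ from $a$ to $b$. Let $s$ and $t$ be its vertices at positions $N$ and $N+2$. Then $R^2(s,t)$ and $R^2(t,b)$, so $R^N(a,s)$ is false. Since $G^N(a,s)$ is true, the views (V2) give
\begin{equation}\label{tau}
R^\tau(a,s)\quad\text{for every }\tau\in T.
\end{equation}

\begin{lemma}\label{f}
There is a vertex $f$ with $R^{|\gamma|}(s,f)$, $\ R^4(f,b)$ and $G^{|\lambda|+3}R\,(f,b)$.
\end{lemma}
\begin{proof}
Let $(u,v)$ be $(s,t)$ or $(t,b)$, and choose $u'$ with $R(u,u')$ and $R(u',v)$. The first view of (V3) gives $G^j(u,u')$ for some $j\in\{1,|\lambda|+1,e_0\}$. If $j=1$, the green path from $a$ through $u$ to $u'$ has even length, and we get $R^n(a,b)$. If $j=e_0$, then $R^{e_0+3}(s,b)$, and (\ref{tau}) with $\tau=2|\omega|$ gives $R^n(a,b)$. So $j=|\lambda|+1$. In particular $G^{|\lambda|+1}R\,(t,b)$.

For $(u,v)=(s,t)$ we also apply the second view of (V3). It gives $R^j(s,u')$, hence $R^{j+3}(s,b)$, for some $j\in\{|\lambda|+1,|\gamma|+1,e_0\}$. By (\ref{tau}), with $\tau=N-|\lambda|$ and with $\tau=2|\omega|$, only $j=|\gamma|+1$ is possible. So $R^{|\gamma|+2}(s,t)$. Let $f$ be the vertex two steps before $t$ on this path.
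\end{proof}

\begin{lemma}[\textbf{Principle I}]
No red path from $s$ to $f$ has length $N-|\omega|$, or $N-2|\omega|$, or $|L|$ for a twisted sum $L$.
\end{lemma}
\begin{proof}
These are the lengths $N-\tau$ with $\tau\in T$. Use (\ref{tau}) and $R^4(f,b)$.
\end{proof}

\begin{lemma}[\textbf{Principle II}]
Let $k$ be a plain sum of at most five terms, and let $i+j=|k|$ with $j$ odd. Then $R^iG^j(s,f)$ is false.
\end{lemma}
\begin{proof}
Otherwise, with $\tau=N-|k+\lambda|$, we get $R^{\tau+i}G^{j+|\lambda|+3}R\,(a,b)$. This path has length $n$ and its green part has even length. So $R^n(a,b)$.
\end{proof}

For a sum $k$, write $u\go{k}v$ for $R^{|k|}(u,v)$. A sum $c$ \emph{frames} a pair $(u,v)$ if $c=c_1+c_2$ for some, possibly empty, sums with $s\go{c_1}u$ and $v\go{c_2}f$.

\begin{lemma}[\textbf{Principle III}]
Let $k\Rightarrow k'$, $k\Leftrightarrow k'$ or $k'\Leftrightarrow k$ be a rule $\rho$ with guard $c$. Suppose that $u\go{k}v$, that $c$ frames $(u,v)$, and that $(u,v)$ is also framed by a plain sum $c'$ such that $k+c'$ has at most five terms. Then $k'\ne\bot$ and $u\go{k'}v$.
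\end{lemma}
\begin{proof}
Choose $u'$ with $R(u,u')$ and $R^{|k|-1}(u',v)$. Let $e$ be the escape of the views of $\rho$. There is no monochromatic path of length $e$ from $u'$ to $v$. Indeed, $e$ is even, so there would be a red one. With the frame $c$ it would give a red path from $s$ to $f$ of length $|c|+1+e=N-h|\omega|$, against Principle~I.

Also $G^{|k|-1}(u',v)$ is false. Otherwise, writing the second frame as $c'_1+c'_2$, we would get $R^{|c_1'|+1}G^{|k|-1+|c_2'|}(s,f)$, against Principle~II for the plain sum $k+c'$.

If $\rho$ is one-way, its view now forces $k'\neq\bot$ and $G^{|k'|-1}(u',v)$. This length is even, so $u\go{k'}v$.

If $\rho$ is two-way, one of its views forces $G^{|\theta_\rho|-1}(u',v)$. The other then forces $R^{|\theta_\rho|-1}(u',v)$ or $R^{|k'|-1}(u',v)$. The first option gives $s\go{c'+\theta_\rho}f$, against Principle~I. The second gives $u\go{k'}v$.
\end{proof}

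From now on, \emph{applying} a rule to a pair means using Principle III.

\section{Stage I}\label{stage1}

Call $u$ \emph{left-anchored} if $s\go{x}u$ and $s\go{\mu_1}u$. Call $v$ \emph{right-anchored} if $v\go{x}f$ and $v\go{\mu_2}f$. For such $u$ and $v$, the pair $(u,v)$ is framed by $\mu_1+\mu_2$ and by $2x$, so it has the frames needed to apply (R7)--(R9).

\begin{lemma}\label{anchor}
Let $(\ell,w)$ be a push pair and let $u\go{w}v$.
\begin{enumerate}[(a)]
\item If $\ell$ has sort 1, $s\go{x+\ell}u$ and $v$ is right-anchored, then $u$ is left-anchored.
\item If $\ell$ has sort 2, $v\go{x+\ell}f$ and $u$ is left-anchored, then $v$ is right-anchored.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The pair $(s,u)$ has the plain frame $w+x$, the pair $(u,f)$ has the plain frame $x+\ell$, and $2x+\ell+w$ has at most five terms. Since $w+\mu_2$ frames $(s,u)$, rule (R3) gives $s\go{x+\kappa_\ell}u$. Now (R4) applies to $(u,f)$ and gives $u\go{\nu_\ell}f$. So (R5) and (R6) apply to $(s,u)$ and give $s\go{\mu_1}u$ and $s\go{x}u$.

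(b) In the same way, apply (R3) to $(v,f)$, then (R4) to $(s,v)$, then (R5) and (R6) to $(v,f)$.
\end{proof}

\begin{definition}
A configuration $(\alpha_1\dots\alpha_i,\ p,\ \beta_1\dots\beta_j)$ is \emph{present} if there are left-anchored $u_0,\dots,u_i$ and right-anchored $v_0,\dots,v_j$ with
\[ u_0\go{\alpha_1}\cdots\go{\alpha_i}u_i\go{p}v_j\go{\beta_j}\cdots\go{\beta_1}v_0 .\]
\end{definition}

\begin{lemma}\label{initial}
The initial configuration is present.
\end{lemma}
\begin{proof}
By Lemma~\ref{f} there are $u,v$ with $s\go{x+d}u\go{m+d}v\go{x}f$. Apply (R1) to $(s,v)$, with $x$ as both frames, to get $s\go{x+\kappa}v$. Apply (R2) to $(v,f)$, with the plain frame $x+2d+m$, to get $v\go{\mu_2}f$. So $v$ is right-anchored. By Lemma~\ref{anchor}(a) for $(d,m+d)$, the vertex $u$ is left-anchored. Finally (R7) gives $u\go{\qin}v$.
\end{proof}

\section{Stage II}\label{stage2}

\begin{lemma}\label{links}
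If two configurations are linked and one is present, then so is the other.
\end{lemma}
\begin{proof}
Consider a move $(p,\ell,q)$ with $\ell\in\Gamma_1$. Suppose $(\alpha,p,\beta)$ is present, with $u_i\go{p}v_j$. Rule (R8) gives $u_i\go{\ell+q}v_j$, so $u_i\go{\ell}u\go{q}v_j$ for some $u$. Then $s\go{x+\ell}u$, and $u$ is left-anchored by Lemma~\ref{anchor}(a). So $(\alpha\ell,q,\beta)$ is present.

Conversely, if $(\alpha\ell,q,\beta)$ is present, with $u_i\go{\ell}u_{i+1}\go{q}v_j$, then (R8) gives $u_i\go{p}v_j$. The case $\ell\in\Gamma_2$ is symmetric and uses Lemma~\ref{anchor}(b).
\end{proof}

By Lemmas~\ref{initial} and \ref{links}, every configuration in $\Conf$ is present. By (R9), no configuration with state $\qacc$ is present. So there is no counterexample when $\M\in\mathcal A$, which proves Lemma~\ref{mainlemma}(i).

\section{The graph $\K$}\label{secK}

From now on let $\M\in\mathcal B$. Let $W$ be the finite set of all prefixes of the words $d\alpha$ and $\beta$, for $(\alpha,p,\beta)\in\Conf$. A word of $W$ has \emph{sort} 1 if it begins with $d$, and sort 2 otherwise. So $\varepsilon$ has sort 2.

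A length does not tell in which order its summands occur. For this reason our graph will contain the computation together with its mirror image.

\begin{definition}
The labelled graph $\K$ has a \emph{root} $o=\bar o$ and, for each $\alpha\in W$, a \emph{left} vertex $\alpha$ and a \emph{right} vertex $\bar\alpha$, where $\bar{\bar\alpha}=\alpha$. The \emph{mirror image} of an edge $u\to v$ is the edge $\bar v\to\bar u$ with the same label. The edges of $\K$ are the following ones and their mirror images.
\begin{itemize}
\item For $\alpha\in W$ of sort $j$: edges $o\to\alpha$ labelled $x$ and $\mu_j$.
\item For $\alpha\ell\in W$, where $\ell$ is a letter: \emph{tree edges} $\alpha\to\alpha\ell$ labelled $\ell$ and $\kappa_\ell$, an edge $\alpha\ell\to o$ labelled $\nu_\ell$, and an edge $o\to\alpha\ell$ labelled with the twisted symbol of (R6) for $\ell$.
\item \emph{Bridges}: an edge $d\to\bar d$ labelled $m$, an edge $\varepsilon\to\bar\varepsilon$ labelled $\kappa$, and for each $(\alpha,p,\beta)\in\Conf$ edges $d\alpha\to\bar\beta$ labelled $p$ and $\theta_\rho$, for all rules $\rho$ in (R7), (R8) with left side $p$.
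\item Loops at $o$ labelled $\omega$ and $\lambda$.
\end{itemize}
These edges have the weights of their labels. There are also unlabelled \emph{long loops} at $o$: one of weight $N$, and one of weight $N-|L|$ for each twisted sum $L$.
\end{definition}

The \emph{content} of a path without long loops is the sum of its labels. An \emph{excursion} is a path of at least two edges from $o$ to $o$ that does not visit $o$ in between. A \emph{stretch} of an excursion is a maximal nonempty run of edges whose labels are not gray.

The \emph{demand} of a one-way rule $k\Rightarrow k'$ is the pair $(k,k')$. The \emph{demands} of a two-way rule $\rho\colon k\Leftrightarrow k'$ are $(k,\theta_\rho)$, $(\theta_\rho,k)$, $(k',\theta_\rho)$ and $(\theta_\rho,k')$. Thus each odd element of a view in (V4) or (V5) is $|y|-1$ for a demand $(y,y')$ such that $y'=\bot$ or $|y'|-1$ is in the same view.

\begin{lemma}\label{stretch}
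No excursion has content $\qacc+\mu_1+\mu_2$. Further, let $(y,y')$ be a demand of a rule in (R1)--(R8) with guard $c$. Let $\sigma$ be a stretch of weight at least $|y|$ in an excursion of content $y+c$. Then, up to mirror image:
\begin{enumerate}[(a)]
\item For (R1), $\sigma$ is the whole excursion and reads $x\,d\,m\,d\,x$. Its part $d\,m\,d$ has a parallel edge $\kappa$.
\item For (R3), $\sigma$ begins at $o$ with the edges $x,\ell$, and its remainder has content $w$. That edge $\ell$ has a parallel edge $\kappa_\ell$.
\item For the other rules, $\sigma$ has content $y$ and has a parallel path of content $y'$. If the rule is one-way, that path is a single gray edge with exactly one end at $o$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\qacc$ does not occur in $\Conf$. For the rest we use three facts that are visible from the definition.
\begin{itemize}
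\item An excursion with a bridge consists of an edge from $o$ to a left vertex, some tree edges, the bridge, some tree edges, and an edge from a right vertex to $o$.
\item If the bridge is $m$, there is at most one tree edge on each side of it.
\item Both ends of a tree edge labelled $\ell\in\Gamma_j$ have sort $j$, so neither of them touches an edge $\mu_{3-j}$.
\end{itemize}

(R1). The content is $2x+2d+m$, so the excursion is $o\to\varepsilon\to d\to\bar d\to\bar\varepsilon\to o$.

(R2). The excursion is $o\to\varepsilon\to\bar\varepsilon\to o$, reading $x\,\kappa\,x$. Each of its two stretches has a parallel edge $\mu_2$.

(R3). We may assume that the excursion begins with $x$ and ends with $\mu_{3-j}$. If $w$ is a state, then $\ell$ precedes the bridge, by the third fact. If $(\ell,w)=(d,m+d)$, the excursion reads $x\,d\,m\,d\,\mu_2$, by the second.

(R4). We may assume that $\kappa_\ell$ precedes the bridge. The excursion reads $x\,\kappa_\ell\,w\,x$ if $w$ is a state, and $x\,\kappa_d\,m\,d\,x$ otherwise. The first stretch is too light to be $\sigma$. The second has content $w+x$ and leads from a vertex $\alpha\ell$ to $o$, as does an edge $\nu_\ell$.

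(R5), (R6). We may assume that the excursion ends with an edge $\alpha\ell\to o$ labelled $\nu_\ell$. So $\sigma$ leads from $o$ to $\alpha\ell$ and has content $y$. Between these vertices there are paths with each of the contents $x+\ell$, $x$, $\mu_j$ and the twisted symbol of (R6).

(R7), (R8). We may assume that the excursion begins with $\mu_1$ and ends with $\mu_2$. So $\sigma$ has content $y$ and leads from some $d\alpha$ to some $\bar\beta$, with $\alpha\in\Gamma_1^*$ and $\beta\in\Gamma_2^*$. Let $p$ be the left side of the rule $\rho$. A path of content $p$ joins these vertices exactly when $(\alpha,p,\beta)\in\Conf$, and the same holds for $\theta_\rho$. It remains to see that the same holds for the right side.

For (R7), a path of content $m+d$ exists exactly when $\alpha=\beta=\varepsilon$. Since $\M\in\mathcal B$, this is equivalent to $(\alpha,\qin,\beta)\in\Conf$. For (R8), in a path of content $\ell+q$ the edge $\ell$ precedes the bridge if $\ell\in\Gamma_1$ and follows it if $\ell\in\Gamma_2$. So such a path exists exactly when $\Conf$ contains the configuration that the move links with $(\alpha,p,\beta)$. As $\Conf$ is a connected component, this is equivalent to $(\alpha,p,\beta)\in\Conf$.
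\end{proof}

\section{The signed graphs $\HH$ and $\HH^+$}\label{secH}

\begin{definition}
To obtain $\HH$, replace each vertex $u$ of $\K$ by a \emph{bar}: a path $u_{-4}\to u_{-3}\to\dots\to u_4$ of positive edges. Put $a=o_{-2}$ and $b=o_2$.

Replace each edge $u\to v$ of $\K$, of weight $g$, by a path from $u_i$ to $v_{-j}$ of length $g-i-j$, with new inner vertices. Here $i=j=4$, with two exceptions:
\begin{itemize}
\item an edge with a gray label has $3$ in place of $4$ at each end that is not the root;
\item the loop $\omega$ has $i=j=2$.
\end{itemize}
If the label is gray, all edges of the new path are gray. For a twisted label, and for a long loop of weight $N-|L|$, one edge of the path is negative and the others are positive. In the remaining cases all are positive.
\end{definition}

Bars are entered at negative indices and left at positive ones, and going from $u_0$ to $v_0$ along an edge of weight $g$ takes $g$ steps. So each path from $a$ to $b$ in $\HH$ follows a path from $o$ to $o$ in $\K$, its \emph{trace}. The length of the path is the weight of its trace plus $4$.

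\begin{definition}
A pair $(u,v)$ of vertices of $\HH$ is \emph{blocked} for a number $e$ if $\HH$ has paths from $a$ to $u$ and from $v$ to $b$ of total length $n-e$. To obtain $\HH^+$, take each escape $e$ and each pair $(u,v)$ of vertices of $\HH$ not blocked for $e$, and add a path of $e$ gray edges from $u$ to $v$, with new inner vertices.
\end{definition}

The graph $\HH^+$ is finite, because $\Conf$ is.

\begin{lemma}\label{S1}
$\HH^+$ satisfies (S1).
\end{lemma}
\begin{proof}
The long loop of weight $N$ gives a path of length $n$ from $a$ to $b$. Consider any such path. It cannot traverse added paths twice, since escapes exceed $n/2$. It cannot do so exactly once, since the ends of that added path would be blocked. So it lies in $\HH$, and its trace has weight $N$.

By (W1) the trace uses a long loop. It does so only once, since long loops weigh more than $N/2$. If the loop has weight $N$, it is the whole trace and the path is positive. If it has weight $N-|L|$, the rest of the trace has content $L$, by (W3). Then the path has no gray edges and exactly two negative ones.
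\end{proof}

\section{All paths are answered}\label{answered}

\begin{lemma}\label{S2}
$\HH^+$ satisfies (S2).
\end{lemma}
\begin{proof}
The view $\{2\}$ has no odd element. Let $V$ be another view, with escape $e$, and let $P$ be a path whose length is odd and in $V$. We may assume that $P$ has no gray edge, so it lies in $\HH$. We may also assume that its ends are blocked for $e$, since otherwise an added path answers it. So $P$ is a part of a path $P^*$ from $a$ to $b$ in $\HH$ that is longer than $P$ by $n-e$.

\medskip\noindent\emph{Views (V2).}
Here $n-e=4$. The first four steps from $a$ and the last four steps to $b$ are on the bar of $o$. So $P$ begins and ends at one vertex $o_i$, with $-2\le i\le2$. The long loop of weight $N$ gives a parallel positive path of length $N$. If $\tau=N-|L|$, another long loop gives a parallel negative path of the odd length $\tau$, and one of these two answers $P$. Otherwise $P$ is answered by going round the loop $\omega$ once or twice.

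\medskip\noindent\emph{Views (V3).}
The length of $P$ is $|y|+1$, where $y$ is the empty sum, $\lambda$ or $\gamma$. The trace of $P^*$ has weight $|y|+2|\omega|$, so by (W3) it has no long loop and its content is $y+2\omega$. Apart from two loops $\omega$, it consists of nothing, of the loop $\lambda$, or of one excursion of content $\gamma$. So $P$ lies in a segment of $P^*$ of length $|y|+4$ leading from $o_{-2}$ to $o_2$. Hence $P$ leads from $o_i$ to $o_{i+1}$, with $-2\le i\le1$. These vertices are joined by a positive path of length $1$, a negative one of length $|\lambda|+1$, and a positive one of length $|\gamma|+1$. So $P$ is answered.

\medskip\noindent\emph{Views (V4) and (V5).}
The length of $P$ is $|y|-1$, where $(y,y')$ is the corresponding demand. Let $c$ be the guard of the rule. The trace of $P^*$ has weight
\[ (|y|-1)+(n-e)-4=|y|+|c|+h|\omega| ,\]
so by (W3) it has no long loop and its content is $y+c+h\omega$. For each rule, exactly two terms of $y+c$ are labels of edges at $o$, and neither is the label of a loop. So the trace is one excursion of content $y+c$, with loops $\omega$ before or after it. By Lemma~\ref{stretch} the rule is not (R9).

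Consider the maximal segment of $P^*$ that contains $P$ and has no gray edge. It is longer than a bar, so it follows a stretch $\sigma$, say from $u$ to $v$. Write $|\sigma|$ for the weight of $\sigma$. The segment begins at $u_{-i}$, where $i=2$ if $u=o$ and $i=3$ otherwise. It ends at $v_j$, where $j=2$ if $v=o$ and $j=3$ otherwise. Hence $|y|-1\le|\sigma|+6$. By (W1) we get $|\sigma|\ge|y|$, so Lemma~\ref{stretch} applies.

Reversing all edges and sending each $z_t$ to $\bar z_{-t}$ preserves the lengths and signs of the paths replacing the edges of $\K$, and swaps $a$ with $b$. So we may assume that $\sigma$ is oriented as in that lemma. Number the vertices of the segment consecutively, so that the center $u_0$ of its first bar has position $0$. Then
\begin{equation}\label{pos}
P\text{ begins at a position}\le|\sigma|-|y|+j+1\quad\text{and ends at a position}\ge|y|-1-i .
\end{equation}

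In case (a) we have $i=j=2$ and $|\sigma|-|y|=|x|$. By (\ref{pos}), $P$ covers the positions from $|x|+3$ to $|\sigma|-|x|-3$. These are the ends of the gray path that replaces the edge $\kappa$.

In case (b) we have $i=2$, $j=3$ and $|\sigma|-|y|=|w|$. By (W1) and (W2), $|w|+4\le|x|$. So $P$ covers the positions from $|x|+3$ to $|x|+|\ell|-3$. These are the ends of the gray path that replaces the edge $\kappa_\ell$.

In case (c) we have $|\sigma|=|y|$, so $P$ covers the part from $u_4$ to $v_{-4}$. For a two-way rule, these are the ends of the path of $\HH$ that follows the parallel path of content $y'$. For a one-way rule, either $u=o$ and $P$ covers the part from $o_4$ to $v_{-3}$, or $v=o$ and $P$ covers the part from $u_3$ to $o_{-4}$. These are the ends of the gray path that replaces the edge $y'$.

In each case reroute the covered part of $P$ along the indicated path. The length changes by $|y'|-|y|$, so we get a path parallel to $P$ of length $|y'|-1\in V$. For a one-way rule it uses a gray edge. For a two-way rule its length is odd, and its sign is opposite to that of $P$, because one of $y,y'$ is plain and the other is a single twisted symbol. So $P$ is answered.
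\end{proof}

Lemmas~\ref{cover}, \ref{S1} and \ref{S2} give Lemma~\ref{mainlemma}(ii). The proof of Theorem~\ref{main} is complete.

\section{With labels and stars (proof of Theorem~\ref{stars})}\label{sec-stars}

Now edges have labels, queries are regular languages, and counterexamples are defined accordingly. A counterexample contains a countable one: start from the green path witnessing the query and repeatedly add witnesses for the views. Being a counterexample is an arithmetical property of a structure on $\mathbb N$. So determinacy is in $\Pi^1_1$.

For hardness we use \emph{inclusion systems}. Such a system consists of a finite alphabet $\Delta$, a letter $z\in\Delta$, and finitely many inclusions $K\subseteq L$ between regular languages of nonempty words. A \emph{model} is a $\Delta$-labelled graph $\D$ that has a $z$-edge and satisfies $K(\D)\subseteq L(\D)$ for all the inclusions. The next lemma is a variant of a theorem of Hardin and Kozen on relational Kleene algebras \cite{HK03}. We prove the form we need.

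\begin{lemma}\label{incl}
Having a model is $\Sigma^1_1$-hard for inclusion systems.
\end{lemma}
\begin{proof}
It is $\Sigma^1_1$-complete whether a recursive tree of finite sequences of natural numbers has an infinite branch \cite{R87}. Extend the deterministic two-stack machines from the proof of Lemma~\ref{insep} by a \emph{guess} instruction, which pushes an arbitrary word of $\#1^*$ on the first stack. Such a machine can guess a branch, entry by entry, and enter a halting state as soon as it leaves the tree. It never gets stuck otherwise. It has an infinite run exactly when the tree has an infinite branch.

Let $\Delta$ consist of its states and stack letters, and let $z=\qin$. Consider an instruction leading from $p$ to $q$. Take $p\subseteq\ell q$ if it pushes $\ell$ on the first stack, and $\ell p\subseteq q$ if it pops $\ell$ from it. For the second stack take $p\subseteq q\ell$ and $p\ell\subseteq q$. For a guess take $p\subseteq\#1^*q$. For each halting state $p$ take $p\subseteq\emptyset$.

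An infinite run gives a model. Its vertices are the contents of the first stack and, separately, of the second. It has $\ell$-edges $\alpha\to\alpha\ell$ for the first stack, $\ell$-edges $\beta\ell\to\beta$ for the second, and a $p$-edge $\alpha\to\beta$ for each configuration $(\alpha,p,\beta)$ of the run.

Conversely, say that a model shows $(\alpha,p,\beta)$ if some path spells $\alpha$, then $p$, then $\beta$ reversed. Every model shows the initial configuration. If it shows a reachable configuration, then by the inclusions this configuration is not halting and one of its successors is shown. So there is an infinite run.
\end{proof}

We turn inclusions into views using primed copies of letters, as in \cite{FSS15}, and control the primes as \cite{GMO18} controls its warm and cold letters. Let $\Delta'$ be a primed copy of $\Delta$, let $\Lambda=\Delta\cup\Delta'$, and take new letters $\mathsf b,\mathsf b',\mathsf e$. Put
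\[ U=\mathsf b\,\Lambda^*\Delta'\Lambda^*\,\mathsf e\;+\;\mathsf b'\Lambda^*\Delta\,\Lambda^*\,\mathsf e,\qquad Q_0=\mathsf b\,z\,\mathsf e+U .\]
The views are $U$, $\ \mathsf e$, $\ \mathsf b+\mathsf b'$, the languages $y+y'$ for $y\in\Delta$, and the languages $K+L+L'$ for all inclusions $K\subseteq L$. Here $L'$ is the primed copy of $L$.

\begin{lemma}\label{primes}
This instance has a counterexample if and only if the system has a model.
\end{lemma}
\begin{proof}
Given a model with a $z$-edge $(u,v)$, add new vertices $a,b$ and edges $\mathsf b(a,u)$ and $\mathsf e(v,b)$. This is the green graph. The red graph is the same, with all labels except $\mathsf e$ primed. The views agree, $U$ being empty on both, and $Q_0$ returns $(a,b)$ only in green.

Conversely, take a counterexample. No red path from $a$ to $b$ spells a word of $U$. Since $U$ is a view, no green one does. So there is a green path $\mathsf b\,z\,\mathsf e$ through vertices $a,u,v,b$. Each edge has a parallel \emph{twin} of the other color, with the same label up to priming. The red twin of $\mathsf b(a,u)$ is labelled $\mathsf b'$, since both $\mathsf b\,z\,\mathsf e$ and $\mathsf b\,z'\mathsf e$ are in $Q_0$.

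Let $X$ be the set of vertices lying on $\Lambda$-paths from $u$ to $v$. By the twins, $X$ does not depend on color, and each $\Lambda$-edge within $X$ lies on a monochromatic such path. As $U$ is avoided, the green $\Lambda$-edges within $X$ are unprimed and the red ones are primed. A green $K$-path in $X$ has a parallel red path spelling a word of $K+L+L'$. That path stays in $X$, so its word is in $L'$, and its green twin spells a word of $L$. So the green $\Delta$-edges within $X$ form a model.
\end{proof}

Lemmas~\ref{incl} and \ref{primes} show that determinacy is $\Pi^1_1$-hard, which proves Theorem~\ref{stars}.

\end{document}
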